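# Pre-Scheduled Global Stochastic Optimization: Sharp Limits and the Value of Random Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk function on the $s$-dimensional unit cube is to be minimized from $N$ noisy observations whose locations are chosen in advance. The noise is sub-Gaussian with known scale, and the function is only assumed to rise from a minimizer no faster than a multiple of the $q$th power of the distance. When this growth bound is known, we find the exact constant in the best error attainable with probability tending to one, which has order $(\ln N/N)^{q/(s+2q)}$. Our main result concerns an unknown $q$ in a fixed compact interval. If the design may use $B$ random bits, then the best root mean squared error attainable uniformly over the interval has order $(\rho\ln N/N)^{q/(s+2q)}$, where $\rho=1+\ln N/(B+\ln\ln N)$. Thus every deterministic design, whatever its dispersion, loses a factor of order $\ln N/\ln\ln N$ in budget, and order $\ln N$ random bits are necessary and sufficient to remove the loss. At confidence $1-(\ln N)^{-a}$, with $a>1$ fixed, the corresponding factor is $\rho+\ln\ln N$.

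## Introduction

Simulation runs and physical trials must often be scheduled before any outcome is seen. Yakowitz, L'Ecuyer, and Vázquez-Abad (2000), cited below as YLV, study global optimization in this setting. They replicate observations equally over $m$ points of low dispersion and select the point with the least sample mean. Smoothness is required only at the minimizer, in the form of a growth bound with exponent $q$. With $m$ of order $(N/\ln N)^{s/(s+2q)}$, their Theorem 1 gives an error of order $(\ln N/N)^{q/(s+2q)}$. (We use the numbering of their July 1998 manuscript.)

This leaves three questions about pre-scheduled methods.

- How much can be gained by another design or another selection rule?
- The choice of $m$ requires $q$. What is lost when $q$ is unknown?
- Dispersion favors grids over independent random points (YLV, Example 2). Is there nevertheless a reason to randomize?

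Related work falls into two groups.

(a) The first assumes that the function is smooth *everywhere*. Wang, Balakrishnan, and Singh (2018) determine the error of independent uniform sampling on Hölder classes up to logarithmic factors. Paquier, Tsybakov, Portier, and Kalan (2026) attain the order $(\ln N/N)^{q/(s+2q)}$ with such sampling and state a matching lower bound. Korostelev (1993) and Donoho (1994) give exact constants for estimating the whole function in the sup norm, and Lepskii (1991) shows that the sup-norm rate can be attained without knowing the exponent. Under the assumption of YLV, however, the function cannot be estimated in the sup norm at all.

(b) The second assumes smoothness *at the optimum only*, but allows sequential sampling. The algorithms of Grill, Valko, and Munos (2015) and Bartlett, Gabillon, and Valko (2019) adapt to unknown smoothness up to logarithmic factors. Du and Hong (2026) give lower bounds under polynomial envelopes. These results do not compare one pre-scheduled design with another.

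We answer the three questions for the unit cube and sub-Gaussian noise. For known smoothness the order found by YLV is optimal, as group (a) would suggest, and our contribution is the exact constant (Theorem 1). For unknown $q$ the answer depends on how random the design is (Theorem 2). Its main features are these.

- The upper and lower bounds agree up to constant factors for every number of random bits.
- The lower bounds allow arbitrary point sets, numbers of replications, and selection rules.
- They hold for regular functions. If $q$ ranges over $[1,2]$, for instance, the hard functions are globally Lipschitz.
- Deterministic designs lose nothing in the order of the mean error, but they lose the factor $\ln N/\ln\ln N$ in budget for every higher moment.

Minimax arguments for randomizing a design go back at least to Wu (1981), and Heinrich, Novak, and Pfeiffer (2004) count the random bits needed for numerical integration. We know of no earlier tradeoff between bits and observations for the present problem.

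## 1 The Optimization Problem

Let $\Theta=[0,1]^s$ and fix $1\le p\le\infty$. A *procedure* has two parts. Its *design* is a list $X=(X_1,\dots,X_N)$ of points of $\Theta$, possibly random and with repetitions, drawn before any observation is made. One then observes
$$Y_n=J(X_n)+\zeta_n,\qquad 1\le n\le N.$$
Its *selection rule* returns a point $\hat\theta\in\Theta$, which is a measurable function of $(X,Y)$ and of an independent random variable. The error is $\Delta_N=J(\hat\theta)-J^*$, where $J^*=\min_\Theta J$.

We speak of a *$B$-bit procedure* if the Shannon entropy of $X$ is at most $B$ bits. Thus $B=0$ means a deterministic design and $B=\infty$ means no restriction. Randomness used in the selection is not counted. The $B$-bit designs constructed below can be generated from at most $B$ fair coin tosses.

**Assumption A1 (Noise)** Given $X$, the $\zeta_n$ are independent, the law of $\zeta_n$ depends only on $X_n$, and $E[e^{t\zeta_n}\mid X]\le e^{\sigma^2t^2/2}$ for all real $t$. The *variance proxy* $\sigma^2>0$ is known.

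**Assumption A2 (Growth)** The function $J$ is Borel measurable and has a minimizer $\theta^*$ such that $J(\theta)-J^*\le K\|\theta-\theta^*\|_p^q$ for all $\theta\in\Theta$.

Let $\mathcal F(q,K)$ be the class of functions satisfying A2. All upper bounds below hold under A1, and all lower bounds are for $N(0,\sigma^2)$ noise. The lower bounds therefore apply under the noise and smoothness assumptions of YLV. We write
$$\lambda=\ln N,\qquad \alpha=\alpha(q)=\frac{q}{s+2q},\qquad \epsilon_q(A)=\Big(\frac{A\lambda}{N}\Big)^{\alpha},\qquad g=J-J^*.$$
The error level $\epsilon_q(A)$ is the rate of YLV with the budget deflated by a factor $A$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $B$.

We use Fano's inequality in the following form, where $\mathrm{KL}$ is the Kullback–Leibler divergence. If $P_0[E]\le\pi<1$, then
$$P[E]\le\frac{\mathrm{KL}(P\|P_0)+\ln2}{\ln(1/\pi)}.\tag{1}$$
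It follows by applying the data-processing inequality to the indicator of $E$.

## 2 Known Smoothness: The Exact Constant

Let $v_p$ be the volume of the unit ball of $\|\cdot\|_p$, and put
$$\epsilon_N^*=\left(\frac{s(s+q)\,\sigma^2K^{s/q}}{q^2\,v_p}\cdot\frac{\ln N}{N}\right)^{q/(s+2q)}.$$

**Theorem 1** *Fix $q>0$, $K>0$ and $0<\eta<1$.*

*(a) Every sequence of procedures satisfies*
$$\liminf_{N\to\infty}\ \sup_{J\in\mathcal F(q,K)}P[\Delta_N\ge(1-\eta)\epsilon_N^*]\ge\eta .$$

*(b) There are procedures with deterministic designs, depending on $q$ and $K$, for which*
$$\sup_{J\in\mathcal F(q,K)}P[\Delta_N>(1+\eta)^2\epsilon_N^*]=O(N^{-c}).$$

**Proof.** For $\epsilon>0$ put $h=(\epsilon/K)^{1/q}$ and $\psi(x)=(\epsilon-K\|x\|_p^q)_+$. Radial integration gives $\int\psi^2=2q^2v_p\epsilon^2h^s/((s+q)(s+2q))$. Hence
$$\frac{N}{2\sigma^2}\int\psi^2=\Big(\frac{\epsilon}{\epsilon_N^*}\Big)^{1/\alpha}\Lambda,\qquad\text{where }\Lambda=\frac{s\lambda}{s+2q}.\tag{2}$$

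(a) Take $\epsilon=(1-\eta)\epsilon_N^*$. Draw $x$ uniformly from $\Theta$ and let $J=\epsilon-\psi(\cdot-x)$, which belongs to $\mathcal F(q,K)$. Let $P$ be the law of $(x,X,Y,\hat\theta)$, and let $P_0$ be its law when $J$ is replaced by the constant $\epsilon$. Then $\mathrm{KL}(P\|P_0)$ is at most the quantity (2).

The event $E=\{\|\hat\theta-x\|_p<h\}$ has $P_0[E]\le v_ph^s=e^{-(1+o(1))\Lambda}$. By (1), $\limsup P[E]\le(1-\eta)^{1/\alpha}\le1-\eta$. Outside $E$ the error equals $\epsilon$.

(b) Take $\epsilon=(1+\eta)\epsilon_N^*$. Extend $J$ to $\mathbb R^s$ by clipping each coordinate to $[0,1]$. The extension can be observed and still satisfies the growth bound. For a small constant $\mu>0$, use the $m\sim(\mu h)^{-s}$ points of the lattice $\mu h\mathbb Z^s$ that lie in $[-2h,1+2h]^s$. At each point take a first sample of size $r=\lfloor(1-\mu)N/m\rfloor$, with mean $\hat J$, and a second sample of size $\lfloor\mu N/m\rfloor$.

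Let $\Sigma_k$ be the sum of $\psi^k$ over the lattice. For lattice points $x\in[-h,1+h]^s$, define
$$T(x)=\frac1{\Sigma_1}\sum_y\psi(y-x)\hat J(y).$$
Its mean is denoted $\bar T(x)$, and its variance proxy is $\tau^2=\sigma^2\Sigma_2/(r\Sigma_1^2)$. Let $\hat x$ minimize $T$. Among the lattice points $y$ with $\psi(y-\hat x)>0$, select the one with the least second-sample mean, and clip it to $\Theta$.

Let $x^*$ be a lattice point nearest to $\theta^*$, and put $\omega=\max_{0\le u\le1}((u+s\mu)^q-u^q)$. Wherever $\psi(y-x^*)>0$, we have $g(y)\le\epsilon-\psi(y-x^*)+\omega\epsilon$. Thus
$$\bar T(x^*)\le J^*+\epsilon-d,\qquad\text{where } d=\Sigma_2/\Sigma_1-\omega\epsilon .$$
The quantities $\mu^s\Sigma_k/\epsilon^k$ are Riemann sums that do not depend on $N$, and $\omega\to0$ as $\mu\to0$. So $d>0$ for small $\mu$, and the ratio of $d^2/(2\tau^2)$ to the quantity (2) tends to one as $N\to\infty$ and then $\mu\to0$. Since $1/\alpha>2$, we can fix $\mu$ so that $d\ge(1+\eta)\tau\sqrt{2\Lambda}$ for large $N$.

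Except with probability $me^{-(1+\eta/2)^2\Lambda}+e^{-\eta^2\Lambda/4}$, we have
$$T(x)\ge\bar T(x)-(1+\eta/2)\tau\sqrt{2\Lambda}\ \text{ for all }x,\qquad T(x^*)\le\bar T(x^*)+(\eta/2)\tau\sqrt{2\Lambda}.$$
This probability is $O(N^{-c})$ because $m=O(e^\Lambda)$. The two inequalities give $\bar T(\hat x)\le J^*+\epsilon$, so some candidate $y$ has $g(y)\le\epsilon$.

There are $O(1)$ candidates, and each has at least $c\lambda/\epsilon^2$ second-sample observations, which are independent of $\hat x$. With probability $1-O(N^{-c})$, all their means are accurate to $\eta\epsilon/2$. Then $\Delta_N\le(1+\eta)\epsilon$. □

After their Theorem 1, YLV suggest that $\ln N$ in their bound could be replaced by a slower function such as $\sqrt{\ln N}$. Part (a) shows that no pre-scheduled method permits this. Part (b) shows that their design, with a large constant in front of $m$, comes arbitrarily close to optimal once neighboring sample means are pooled.

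**Example 1** For $s=1$ and $q=2$, we get $\epsilon_N^*=(3\sigma^2\sqrt K\ln N/(8N))^{2/5}$. For $s=1$ and $q\le1$, the constant is that of Korostelev (1993) for sup-norm estimation, and the kernel $\psi$ is borrowed from that problem. The usual bound for the minimizer of an estimate is twice its sup-norm error. Theorem 1 removes both this factor of two and the need for global smoothness. □

## 3 Unknown Smoothness: The Main Result

When $q$ is known, the method of YLV attains the order $\epsilon_q(1)$ in every moment under A1 and A2. Indeed, its error is at most $Cm^{-q/s}$ plus twice the largest of $m$ sampling errors, and the latter has $L_b$ norm $O(\sqrt{m\ln m/N})$ for each fixed $b$. So $\epsilon_q(1)$ is the benchmark, and randomization does not improve its order. For unknown $q$, define
$$\rho=1+\frac{\ln N}{B+\ln\ln N}.$$

**Theorem 2** *Fix $0<q_1<q_2$, $K>0$, $a>1$ and $b>1$. Call $(q,J)$ admissible if $q_1\le q\le q_2$ and $J\in\mathcal F(q,K)$. There are positive constants $c$, $C$ and $N_0$ such that the following hold for all $N\ge N_0$ and all $0\le B\le\infty$.*

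*(a) Some $B$-bit procedure satisfies*
$$(E[\Delta_N^b])^{1/b}\le C\epsilon_q(\rho)$$
*for all admissible $(q,J)$. Every $B$-bit procedure satisfies $(E[\Delta_N^b])^{1/b}\ge c\,\epsilon_q(\rho)$ for some admissible $(q,J)$.*

*(b) Some $B$-bit procedure satisfies*
$$P[\Delta_N>C\epsilon_q(\rho+\ln\ln N)]\le(\ln N)^{-a}$$
*for all admissible $(q,J)$. Every $B$-bit procedure satisfies $P[\Delta_N>c\,\epsilon_q(\rho+\ln\ln N)]>(\ln N)^{-a}$ for some admissible $(q,J)$.*

*(c) Some procedure with a deterministic design satisfies $E[\Delta_N]\le C\epsilon_q(1)$ for all admissible $(q,J)$.*

*The procedures do not use $q$, $q_1$, $q_2$ or $K$. In the lower bounds, $(q,J)$ may depend on $N$ and on the procedure, and $J$ can be taken infinitely differentiable with Hölder norm of order $q_1$ at most one.*

**Example 2** Table 1 gives three cases. The first column of factors is optimal by Theorem 1(a). □

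Table 1: Order of the budget factor lost by not knowing $q$

| Design | Mean error | Mean squared error | Confidence $1-(\ln N)^{-a}$ |
|---|---|---|---|
| Deterministic | $1$ | $\ln N/\ln\ln N$ | $\ln N/\ln\ln N$ |
| $B=\sqrt{\ln N}$ | $1$ | $\sqrt{\ln N}$ | $\sqrt{\ln N}$ |
| $B\ge\ln N$ | $1$ | $1$ | $\ln\ln N$ |

The mechanism is as follows. Lightly replicated points can be pooled to find a region where $J$ is low on average, but any one of them may lie on a spike. Well replicated points can be checked individually, but a design that serves all $q$ can spend only a small part of its budget on each level of replication. If those points are random, the regional average is informative about them. If they are deterministic, nearly all of them may be bad while the average is good.

Sections 4 and 5 prove Theorem 2. In both, we divide the observations by $\sigma$, so that $\sigma=1$, and take $N$ large.

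## 4 Lower Bounds

### A family of risk functions

Fix $\alpha'$ and $\alpha''$ with $\alpha(q_1)<\alpha'<\alpha''<\alpha(q_2)$. Let $m=\lceil N^{1/(s+2q_1)}\rceil$, and call the points of $\{0,1/m,\dots,1\}^s$ *nodes*. There are at most $N$ nodes.

Choose a nonnegative $C^\infty$ function $\phi$ that vanishes outside $(-1,1)$ and whose integer translates sum to one. For a node $z$, put $\phi_z(\theta)=\prod_i\phi(m(\theta_i-z_i))$. We consider functions
$$J=\sum_zc_z\phi_z .$$
The $\phi_z$ sum to one on $\Theta$, and at most $2^s$ of them are nonzero at any point. Let $\hat z$ be the first node, in a fixed order, that maximizes $\phi_z(\hat\theta)$. If the coefficients are nonnegative and $J^*=0$, then
$$\Delta_N\ge2^{-s}c_{\hat z}.\tag{3}$$
All coefficients below are at most $N^{-\alpha'}$ times a fixed power of $\lambda$. The Hölder norm of order $q_1$ is at most $Cm^{q_1}\max_z|c_z|\le CN^{\alpha(q_1)}\max_z|c_z|$, so it tends to zero.

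The *load* of a node is $r(z)=\sum_n\phi_z(X_n)$. The loads sum to $N$. Write $\bar r(z)=E[r(z)]$, and extend $\bar r$ additively to sets of nodes. Suppose that $(c_z)$ and $(c_z')$ are jointly distributed coefficient vectors independent of $X$, and let $P$ and $P'$ be the resulting laws of $(X,Y,\hat z)$. Joint convexity of the divergence and Jensen's inequality give
$$\mathrm{KL}(P\|P')\le\tfrac12\sum_zE[(c_z-c_z')^2]\,\bar r(z).\tag{4}$$

Now suppose that $A$ and $\epsilon$ are given, with
$$1\le A\lambda\le\lambda^2,\qquad N^{-\alpha''}\le\epsilon\le N^{-\alpha'}.\tag{5}$$
There is a $q\in[q_1,q_2]$ such that $\epsilon=\epsilon_q(A)$. Put $h=\epsilon^{1/q}$. Then $N\epsilon^2h^s=A\lambda$, which implies $h\to0$ and $mh\to\infty$.

Fix $\kappa\ge1$ with $K\kappa^{q_1}\ge1$. Divide $\Theta$ into $M$ equal cubical *cells* with side between $4\kappa h$ and $8\kappa h$, and assign each node to one cell containing it. With $\nu=(1-2\alpha'')/2>0$, we have
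$$N\epsilon^2/M\le(8\kappa)^sA\lambda,\qquad M\ge N^\nu.\tag{6}$$
For $t\ge1$, let $\mathcal N_Q$ be the set of nodes within sup-norm distance $4\kappa th$ of the center $\theta_Q$ of a cell $Q$. It contains the nodes of $Q$, and each node belongs to at most $(3t)^s$ of these sets. Suppose that
$$c_z=0\ \text{ on }Q,\qquad 0\le c_z\le\epsilon\ \text{ on }\mathcal N_Q,\qquad 0\le c_z\le t^q\epsilon\ \text{ elsewhere}.\tag{7}$$
The support of $\phi_z$ is at distance at least $\kappa h$ from $\theta_Q$ if $z\notin Q$, and at least $\kappa th$ if $z\notin\mathcal N_Q$. Hence $0\le J(\theta)\le K\|\theta-\theta_Q\|_p^q$. So $(q,J)$ is admissible and $J^*=0$.

The first proposition says that a selection rule cannot avoid random spikes at nodes where the data are weak.

**Proposition 1** *Let $c_z=H\xi_z$ on a set $\mathcal R$ of nodes, where the $\xi_z$ are independent Bernoulli variables with mean $f\in(0,1)$. Let the other coefficients be fixed. Define*
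$$\ell_z=\exp\Big(H\sum_n\phi_z(X_n)\zeta_n-\tfrac12H^2\sum_n\phi_z(X_n)^2\Big).$$
*Then, for $u\ge0$,*
$$P[\hat z\in\mathcal R,\ c_{\hat z}=H]\ \ge\ fe^{-u}\,P[\hat z\in\mathcal R,\ \ell_{\hat z}\ge e^{-u}].$$
*Given $X$, the variable $\ln\ell_z$ is normal with some variance $v_z\le H^2r(z)$ and mean $-v_z/2$.*

**Proof.** Condition on $X$ and on all coefficients except $c_z$. When $\xi_z=0$, the variable $\ell_z$ is the likelihood ratio of $\xi_z=1$ to $\xi_z=0$. Therefore
$$(1-f)P[\hat z=z,\ \xi_z=1]=fE[\ell_z;\ \hat z=z,\ \xi_z=0].$$
Add $fP[\hat z=z,\ \xi_z=1]$ to both sides. The right side is then at least $fe^{-u}P[\hat z=z,\ \ell_z\ge e^{-u}]$. Summing over $z\in\mathcal R$ proves the inequality. The last assertion follows from $\phi_z^2\le\phi_z$. □

### Designs with few random bits

**Proposition 2** *Fix $\gamma\ge0$. For every $B$-bit procedure there are an admissible $(q,J)$ of the above form and a number $\epsilon\ge c\,\epsilon_q(\rho)$ such that*
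$$P[\Delta_N\ge2^{-s}\epsilon]\ge\frac16\qquad\text{or}\qquad P[\Delta_N\ge2^{-s}\lambda^\gamma\epsilon]\ge\frac{\lambda^{-\gamma-1}}{6e}.$$

**Proof.** *Step 1: a neglected scale.* Put $t=\lambda^{\gamma/q_1}$ and $d=4\gamma+\gamma s/q_1+3$.

Suppose first that $B\le\lambda$. By Markov's inequality, with probability at least $1/2$ the design takes a value whose probability is at least $4^{-B}$. We condition on this event, at the cost of a factor $1/2$ in the final probabilities, and compute $\bar r$ for the conditioned design. Then, with probability one,
$$r(z)\le4^B\bar r(z)\quad\text{for all }z.$$

Let $W=4^B\lambda^d$. For a given $\epsilon$, call a node *light* if $\epsilon^2\bar r(z)\le1/W$, *heavy* if $\epsilon^2\bar r(z)>W$, and *medium* otherwise. The range of $\epsilon$ in (5) contains a geometric progression with ratio $W$ and length
$$L=1+\lfloor(\alpha''-\alpha')\lambda/\ln W\rfloor .$$
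Its terms have disjoint sets of medium nodes. We fix a term $\epsilon$ for which
$$\bar r(\text{medium nodes})\le N/L.\tag{8}$$
Every light node satisfies
$$\epsilon^2r(z)\le\lambda^{-d}.\tag{9}$$

If $B>\lambda$, we do not condition. We take $L=1$ and $\epsilon=N^{-\alpha'}$, and declare every node medium. In both cases (8) and (9) hold, and $c\rho\le L\le\lambda$.

Set $A=\eta L$, where the constant $\eta\in(0,1)$ is chosen below, and take the corresponding $q$ and cells. Then $\epsilon=\epsilon_q(A)\ge c\,\epsilon_q(\rho)$. By (6), there are at most $N\epsilon^2/\lambda^3=o(M)$ heavy nodes. Let $Q$ be uniformly distributed over the cells without a heavy node, of which there are at least $M/2$.

*Step 2: three experiments.* Put $H=\lambda^\gamma\epsilon$ and $f=\lambda^{-\gamma-1}$, so that $fH=\epsilon/\lambda$. Let the $\xi_z$ be Bernoulli variables with mean $f$, independent of each other and of $(Q,X)$. Define three random coefficient vectors.

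- Under $P_0$, the coefficient is $H\xi_z$ at light nodes and $\epsilon$ at all other nodes.
- Under $P_1$, start from $P_0$ and subtract from each coefficient in $Q$ its mean, which is $\epsilon/\lambda$ at light nodes and $\epsilon$ at medium nodes.
- Under $P_2$, start from $P_1$ and replace $\xi_z$ by $f$ at all light nodes of $\mathcal N_Q$.

Each $P_i$ includes the law of $Q$, and distances between them refer to $(Q,X,Y,\hat z)$. Under $P_2$ the coefficients always satisfy (7), because $H\le t^q\epsilon$. The other two experiments serve only for comparison.

*Step 3: the minimizer is not located.* Under $P_0$, the node $\hat z$ is independent of $Q$. Thus $P_0[\hat z\in\mathcal N_Q]\le2(3t)^s/M\le N^{-\nu/2}$. Averaging (4) over $Q$, and using (6) and (8), gives
$$\mathrm{KL}(P_1\|P_0)\le\frac{N\epsilon^2}{M}\Big(\frac1L+\frac1{\lambda^2}\Big)\le2(8\kappa)^s\eta\lambda .$$
By (1), we can fix $\eta$ so that $P_1[\hat z\in\mathcal N_Q]\le1/4$.

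We compare $P_1$ with $P_2$ by the second-moment method (Ingster and Suslina 2003). Condition on $Q$, on $X$, and on the $\xi_z$ outside $\mathcal N_Q$. Then $Y$ is Gaussian under $P_2$, and is a mixture of shifts of this Gaussian under $P_1$. Let $\beta$ be the vector $(\xi_z-f)$ indexed by the light nodes of $\mathcal N_Q$, and let $\beta'$ be an independent copy. On the same index set put $V_{zz'}=\sum_n\phi_z(X_n)\phi_{z'}(X_n)$. The chi-square divergence of the mixture from the Gaussian satisfies
$$1+\chi^2=E\exp(H^2\beta^{\mathsf T}V\beta')\le E\exp\big(H^4\|V\beta'\|_2^2/8\big)\le e^x,\qquad x=\frac{H^4}{8}\sum_{\text{light }z\in\mathcal N_Q}r(z)^2.$$
The first inequality is Hoeffding's lemma, and the second uses $|(V\beta')_z|\le r(z)$.

The conditional total variation distance is therefore at most $\min(1,\frac12\sqrt{e^x-1})\le\sqrt x$. By (9) and (6),
$$E[x]\le\lambda^{4\gamma-d}\epsilon^2E[\bar r(\mathcal N_Q)]\le C\lambda^{4\gamma-d}t^s\lambda^2=C/\lambda .$$
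It follows that $P_2[\hat z\in\mathcal N_Q]\le1/4+o(1)$.

*Step 4: every other choice is costly.* Work under $P_2$. Given $Q$, apply Proposition 1 to the set $\mathcal R$ of light nodes outside $\mathcal N_Q$. By (9), these have $v_z\le\lambda^{2\gamma-d}\le\lambda^{-2}$. Except with probability $Ne^{-\lambda^2/8}$, all of them satisfy $\ell_z\ge e^{-1}$. Hence one of the events
$$\{\hat z\notin\mathcal N_Q,\ \hat z\text{ is not light}\},\qquad\{\hat z\in\mathcal R,\ \ell_{\hat z}\ge e^{-1}\}$$
has probability at least $1/3$. On the first event, $c_{\hat z}=\epsilon$. If it is the second, then Proposition 1 gives $P_2[c_{\hat z}=H]\ge f/(3e)$.

To finish, apply (3), fix a realization of $J$ for which the relevant probability is at least its average, and remove the conditioning of Step 1. □

With $\gamma=1/(b-1)$ we have $\lambda^{\gamma b}\lambda^{-\gamma-1}=1$. Either alternative then gives $E[\Delta_N^b]\ge(2^{-s}\epsilon)^b/(6e)$, which is the lower bound in Theorem 2(a). With $\gamma=0$, the error is at least $2^{-s}\epsilon$ with probability at least $1/(6e\lambda)>\lambda^{-a}$. This is the lower bound in Theorem 2(b) when $\rho\ge\ln\lambda$. The next proposition covers the case $\rho<\ln\lambda$.

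### Designs with unlimited randomness

**Proposition 3** *For every procedure there is an admissible $(q,J)$ of the above form such that $P[\Delta_N\ge c\,\epsilon_q(\ln\lambda)]>\lambda^{-a}$.*

**Proof.** Let $\Gamma=\frac14(a-1)\ln\lambda$ and $A=\eta\Gamma$, with $\eta$ a small constant. The range in (5) contains a geometric progression $(\epsilon_j)$ with ratio $2$ and at least $(\alpha''-\alpha')\lambda$ terms. Let $M_j$ be the number of cells for $\epsilon_j$, and put $u_{zj}=r(z)\epsilon_j^2/\Gamma$. By (6),
$$\sum_j\frac1{M_j}\sum_z\min(1,u_{zj}^2)\le\frac{(8\kappa)^s\eta\lambda}{N}\sum_{z:\,r(z)>0}r(z)\sum_j\min(u_{zj},u_{zj}^{-1})\le3(8\kappa)^s\eta\lambda .$$
The last step uses the fact that $u_{zj}$ is geometric in $j$ with ratio $4$.

Fix a $j$ whose term on the left has expectation at most $C\eta$, and drop the index $j$. Here and in the next display, $C$ does not depend on $\eta$. By (6) and Markov's inequality, there are two distinct cells $Q$ and $Q'$ with
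$$E\sum_{z\in Q\cup Q'}\min(1,u_z^2)\le C\eta,\qquad \epsilon^2\bar r(Q\cup Q')\le CA\lambda .$$

Under $P_0$, let the coefficients be zero on these two cells and $\epsilon$ elsewhere. Exchanging the cells if necessary, we have $P_0[\hat z\notin Q]\ge1/2$. Under $P_1$, change the coefficients on $Q'$ to $\epsilon\xi_z$, with independent Bernoulli variables of mean $f=1/(\lambda\ln^2\lambda)$. These coefficients satisfy (7) with $t=1$. By (4), $\mathrm{KL}(P_1\|P_0)\le CfA\lambda\to0$. Pinsker's inequality gives $P_1[\hat z\notin Q]\ge1/2-o(1)$.

Apply Proposition 1 with $\mathcal R=Q'$ and $H=\epsilon$, so that $v_z\le\Gamma u_z$. If $u_z\le1$, the fourth moment of the normal law gives
$$P_1[\ln\ell_z<-2\Gamma\mid X]\le3v_z^2/\Gamma^4\le3u_z^2 .$$
So the probability that $\ell_z<e^{-2\Gamma}$ for some $z\in Q'$ is at most $3C\eta$. We choose $\eta$ to make this less than $1/8$. Since $c_z=\epsilon$ outside $Q\cup Q'$, Proposition 1 now yields
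$$P_1[c_{\hat z}=\epsilon]\ge\tfrac14fe^{-2\Gamma}=\frac{\lambda^{-(a+1)/2}}{4\ln^2\lambda}>\lambda^{-a}.$$
Apply (3) and fix a realization of $J$ as before. □

## 5 Designs That Attain the Bounds

Each design has a deterministic part that ranks regions and a part that checks individual points. Both are scheduled in advance, and any unused budget is spent at a fixed point. Spreading a budget over resolutions is a familiar device (see Bartlett, Gabillon, and Valko 2019). The saving here comes from letting $D$ consecutive resolutions share one grid.

### Ranking the regions

Let $j_0=\lfloor s^{-1}\log_2(N/\lambda^2)\rfloor$, so that $j_0\le2\lambda$. In this section a *cell* of level $j\le j_0$ is a half-open dyadic cube of side $2^{-j}$ in $[0,1)^s$. There are at most $N$ cells in all. Let $S_j$ be the grid of lower corners of the cells of level $j$.

Choose an integer $1\le D\le j_0$ and a number $A$ with $j_0/D\le A\le\lambda$. Put $j^+=\min(D\lceil j/D\rceil,j_0)$. At most $3j_0/D$ distinct values of $j^+$ occur. For each of them, make $\lfloor ND/(6j_02^{sj^+})\rfloor$ observations at every point of $S_{j^+}$. This number is at least one, and the total cost is at most $N/2$.

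For a cell $Q$ of level $j$, let $S_Q=Q\cap S_{j^+}$. This set has at most $2^{sD}$ points. Let $\bar g_Q$ be the average of $g$ over $S_Q$, and let $\bar Y_Q$ be the average of the observations made there for the grid $S_{j^+}$. Define
$$w_Q=\big(24(b+2)A\lambda2^{sj}/N\big)^{1/2},\qquad T_Q=\bar Y_Q+2w_Q .$$
The average $\bar Y_Q$ uses at least $N/(12A2^{sj})$ observations, so its variance proxy is at most $w_Q^2/(2(b+2)\lambda)$. The event
$$\mathcal E=\{|\bar Y_Q-J^*-\bar g_Q|\le w_Q\text{ for all cells }Q\}$$
therefore has probability at least $1-N^{-b}$. Since $\Delta_N\le Ks^{q_2}$, events of probability $O(N^{-b})$ are negligible in all three parts of Theorem 2.

List the cells of all levels as $Q_1,Q_2,\dots$ in increasing order of $T_Q$, breaking ties by a fixed rule. Write $\bar g_i$ and $w_i$ for the quantities belonging to $Q_i$.

**Proposition 4** *For each admissible $(q,J)$ there are a nonrandom number $u\le C\epsilon_q(A)$ and a cell $Q^*$ on which $g\le u$, with the following property. If $i^*$ is the rank of $Q^*$, then on $\mathcal E$,*
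$$\bar g_i+w_i\le u\quad\text{for }i\le i^*,\qquad w_i\le(2^si)^{1/2}u\quad\text{for }i\le\lambda^2.\tag{10}$$

**Proof.** Define $j^*$ by $2^{-j^*}\le(A\lambda/N)^{1/(s+2q)}<2^{1-j^*}$. Since $q\ge q_1>0$, the ratio $2^{s(j_0-j^*)}$ exceeds a fixed positive power of $N$. Let $Q^*$ be a cell of level $j^*$ whose closure contains $\theta^*$, and put
$$u=K(s2^{-j^*})^q+3w_{Q^*}\le C\epsilon_q(A).$$
On $\mathcal E$, every cell satisfies
$$\bar g_Q+w_Q\le T_Q-J^*\le\bar g_Q+3w_Q .$$
In particular $T_{Q^*}-J^*\le u$, which gives the first bound.

For the second, choose $k\ge0$ with $i\le2^{sk}\le2^si$. The $2^{sk}$ subcells of $Q^*$ at level $j^*+k\le j_0$ all have $T_Q-J^*\le2^{sk/2}u$. The same bound therefore holds for the cell of rank $i$. □

### Deterministic designs

**Proof of Theorem 2(c).** Take $D=j_0$ and $A=1$, and select a uniformly random point of $S_{Q_1}$. On $\mathcal E$, its conditional mean error is $\bar g_1\le u$. □

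**Proposition 5** *There is a procedure with a deterministic design such that, for all admissible $(q,J)$,*
$$(E[\Delta_N^b])^{1/b}\le C\epsilon_q(\lambda/\ln\lambda),\qquad P[\Delta_N>C\epsilon_q(\lambda/\ln\lambda)]\le\lambda^{-a}.$$

**Proof.** Take $D=\lfloor(\log_2\lambda)/(2s)\rfloor$ and $A=j_0/D\le C\lambda/\ln\lambda$. Schedule the ranking design twice. Use the first copy to find $Q_1$, and select the point of $S_{Q_1}$ with the least sample mean in the second copy.

Condition on a first copy for which $\mathcal E$ holds. There are at most $\sqrt\lambda$ candidates, and one of them has $g\le\bar g_1\le u$. Each sample mean has variance proxy at most $\sqrt\lambda\,w_1^2/\lambda\le u^2/\sqrt\lambda$. If $Z$ is the largest absolute sampling error among the candidates, then
$$\Delta_N\le u+2Z,\qquad P[Z>yu]\le2\sqrt\lambda\,e^{-y^2\sqrt\lambda/2}.$$
Taking $y=1$ gives the probability bound, and integrating over $y\ge1$ gives the moment bound. □

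### Randomized designs

We now give each cell $Q$ a random *representative* $U_Q\in S_Q$. Independent choices would need too many bits. The sampling argument of Newman (1991) retains the one property of independence that we need. Put $k_0=\lceil(a+b)\log_2\lambda\rceil$.

**Proposition 6** *There is a constant $C_0$ such that all the representatives can be generated from at most $sD+C_0\ln\lambda$ fair bits, with the following property. For $1\le k\le k_0$, any $k$ distinct cells, and any subsets $F_Q\subset S_Q$ with $|F_Q|\le|S_Q|/2$,*
$$P[U_Q\in F_Q\text{ for each of the }k\text{ cells}]\le2^{1-k}.\tag{11}$$

**Proof.** Draw $R$ independent assignments, each of which gives all cells independent uniform representatives. An event of the type in (11) has probability at most $2^{-k}$ for each assignment. By Hoeffding's inequality, its frequency among the $R$ assignments exceeds $2^{-k}+2^{-k_0}$ with probability at most $\exp(-2R4^{-k_0})$.

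The number of such events is at most $k_0(N2^{2^{sD}})^{k_0}\le\exp(3k_0\lambda2^{sD})$. Let $R$ be the least power of two that is at least $2\cdot4^{k_0}k_0\lambda2^{sD}$. By the union bound, some list of $R$ assignments keeps every frequency within its limit. Fix this list and choose one of its members uniformly. This takes $\log_2R\le sD+C_0\ln\lambda$ bits. □

**Proof of the upper bounds in Theorem 2(a) and (b).** If $B<2C_0\ln\lambda$, then $\rho\ge c\lambda/\ln\lambda$ and Proposition 5 suffices. Otherwise take
$$D=\min(j_0,\lfloor B/(2s)\rfloor).$$
Proposition 6 then uses at most $B$ bits, and $j_0/D\le C\rho$. Set $A=j_0/D$ for part (a) and $A=j_0/D+2k_0$ for part (b). In both cases $1\le A\le\lambda$.

In addition to the ranking design, make $\lfloor N/(2(j_0+1)2^{sj})\rfloor$ observations at the representative of each cell of level $j$. This costs at most $N/2$. Write $U_i$ for the representative of $Q_i$, and write its sample mean as $J(U_i)+e_i$. The sampling error $e_i$ has variance proxy at most $w_i^2/A$. Select the representative that minimizes
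$$J(U_i)+e_i+\pi_iw_i,\qquad\text{where }\pi_i=\min(1+i/A,\lambda).$$

Condition on ranking data for which $\mathcal E$ holds. These data are independent of the representatives and their observations. Let $I$ be the first rank with $g(U_I)\le2u$. Then $I\le i^*$, so $w_I\le u$.

For $i\le i^*$, (10) and Markov's inequality show that $g>2u$ on at most half of $S_{Q_i}$. Thus (11) gives
$$P[I>k]\le2^{1-k},\qquad 0\le k\le k_0,\tag{12}$$
the left side being zero when $k\ge i^*$.

Put $Z=\max_i(|e_i|-\pi_iw_i)_+$. Comparing the selected representative with $U_I$ gives
$$\Delta_N\le g(U_I)+2\pi_Iw_I+2Z\le2u+2\pi_Iu+2Z.\tag{13}$$

Except on a negligible event of probability at most $2Ne^{-\lambda^2/2}$, we have $|e_i|\le\lambda w_i$ for all $i$. Then $Z=Z'$, where $Z'$ is the same maximum restricted to ranks with $1+i/A<\lambda$. These ranks are at most $\lambda^2$. For each of them and each $y\ge0$,
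$$P[|e_i|>(\pi_i+y)w_i]\le2\exp\big(-A(1+i/A+y)^2/2\big)\le2e^{-A/2-i-y}.$$
Together with the second bound in (10), this yields
$$P[Z'>0]\le2e^{-A/2},\qquad E[Z'^{\,b}]\le Cu^b\sum_{i\ge1}i^{b/2}e^{-i}\le Cu^b.\tag{14}$$
By (12) and the choice of $k_0$,
$$E[\pi_I^b]\le\sum_{k=1}^{k_0}(1+k)^b2^{2-k}+\lambda^b2^{1-k_0}\le C.$$

Hence (13) gives $E[\Delta_N^b]\le Cu^b+O(N^{-b})$. Since $u\le C\epsilon_q(\rho)$ in part (a), that part is proved.

In part (b) we have $A\ge2k_0$, so $I\le k_0$ implies $\pi_I\le2$. By (12), (13) and (14),
$$P[\Delta_N>6u]\le2^{1-k_0}+2e^{-k_0}+O(N^{-b})\le\lambda^{-a}.$$
Here $u\le C\epsilon_q(\rho+\ln\lambda)$, which completes the proof of Theorem 2. □

## 6 Conclusions

When the growth of the risk at its minimizer is known, the grid design of YLV has the best order among pre-scheduled methods, and a pooled selection rule brings it arbitrarily close to the best constant. When the exponent is unknown, good dispersion is no longer enough. Under squared error, every deterministic design loses a factor of order $\ln N/\ln\ln N$ in budget. The first $\ln\ln N$ random bits leave the order of this loss unchanged. Beyond that, it falls in inverse proportion to the number of bits, and it becomes bounded at order $\ln N$ bits.

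Several questions remain. Theorem 2 identifies orders but not constants. The list of assignments in Proposition 6 is shown to exist without being exhibited, although independent uniform representatives can be used when bits are not counted. Finally, we have not determined the optimal factor for failure probabilities outside the range of Theorem 2(b), in particular those tending to zero more slowly than $1/\ln N$.
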